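\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\mec}{\text{-}\mathrm{MEC}}
\newcommand{\sobs}{\sigma_{\mathrm{obs}}}
\newcommand{\sint}{\sigma_{\mathrm{int}}}
\newcommand{\s}{\star}
\newcommand{\seq}{^{(\ell)}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Identifying Gaussian latent variable causal models from unknown\\ additive interventions without a sparse moral graph}
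\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent confounders obstruct causal structure learning even with interventional data, especially if the interventions have unknown targets and also reach the confounders. For linear Gaussian models of this kind, the interventional equivalence class is known to be identifiable when the moral graph is sparse, the latent effects are dense, and the interventions meet two further conditions. We show that the interventions can take the place of the sparse moral graph. It is enough that each variable has few intervened children, relative to the number of differently perturbed variables that each latent direction reaches. In-degrees and edges into unperturbed variables are unrestricted, and two environments can suffice. Under this deterministic condition, or under a weakened form of the earlier one, a penalized maximum-likelihood estimator recovers the targets and the number of latent variables. Under faithfulness it also recovers the exact equivalence class, which we describe for arbitrary intervention strengths. No incoherence or compactness constraint is placed on the estimator. The two conditions are optimal up to asymptotic factors of four and two.
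\end{abstract}

\section{Introduction}

Under faithfulness, the conditional independences of an observational distribution determine a causal directed acyclic graph (DAG) up to its Markov equivalence class (MEC) \citep{verma}. Data from several environments narrow this down to an interventional equivalence class \citep{tian,hauser}, even if one does not know which variables were perturbed \citep{gamella}. These results assume that all relevant variables are measured. A latent variable with many children creates dependencies throughout the system, and an intervention of unknown nature may perturb that variable too.

\citet{taeb} studied this situation in a linear Gaussian model with $p$ observed and $h$ latent variables. The coefficients are shared by all environments, while the noise variances and the latent covariance matrix change in an unknown way. Their main theorem (Section~3.2 of their paper) states that a penalized likelihood estimator recovers the targets and the interventional equivalence class. Its central hypothesis is
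\begin{equation}\label{eq:old}
32\,d^\s(\inc_e^\s)^2<1\quad\text{in every environment }e,
\end{equation}
where $d^\s$ is the maximal degree of the moral graph and $\inc^\s_e\ge\sqrt{h/p}$ is the incoherence of the latent effects. The theorem also assumes faithfulness, ``heterogeneous'' and ``truthful'' interventions, and a compact parameter space. Its estimator constrains the fitted incoherence to be at most $2\inc_e^\s$, which the accompanying algorithm cannot enforce.

Condition \eqref{eq:old} does not improve with the number of interventions, and it is restrictive. A single variable with $p/(32h)$ parents violates it. A DAG with in- and out-degrees $k$ can have moral degree of order $k^2$, and is then covered only for $k\lesssim\sqrt{p/h}$.

In this paper, we show that the moral degree can be replaced by
\[
\kappa^\s=\text{the largest number of intervened children of a variable},
\]
provided that the denseness of the latent effects is measured on the perturbed variables (Theorem~\ref{thm:main}). For instance, suppose that the latent coefficients are in general position. Then $O((\kappa^\s+1)h)$ heterogeneous targets are enough, whatever the size of the DAG, its density and its edge weights (Corollary~\ref{cor:few}). This covers DAGs with out-degrees of order $p/h$ and arbitrary in-degrees. Without interventions, degrees of order $\sqrt p$ can already destroy identifiability (Proposition~\ref{prop:impossible}).

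We also strengthen the earlier theorem in its own regime. Truthfulness, compactness and the incoherence constraint are removed. The sparsity condition is needed in only one environment, with a leading constant of $4$ in place of $32$. Heterogeneity is replaced by an exact description of the equivalence class for arbitrary intervention strengths. The earlier theorem is a special case of Corollary~\ref{cor:old}.

The proof treats the environments jointly. A positive combination of their covariance matrices comes from a model with the same coefficients. Its precision matrix given the latent variables is a rational function of the weights, with one pole for each pattern of variance change. A column of this matrix may have no zero entry, but it has few poles if the corresponding variable has few intervened children. We count these poles where earlier arguments count nonzero entries.

\subsection{Related work}

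Sparse-plus-low-rank decompositions of precision matrices go back to \citet{chandra11,chandra12}, and \citet{frot} used them to learn a MEC from observational data. For matrix decomposition, conditions with the scaling of \eqref{eq:old} appear in \citet{hsu}. These works treat one matrix at a time and need it to have a sparse component, as does the theorem of \citet{taeb}. Table~\ref{tab:compare} compares that theorem with ours. \citet{taeb} also give results without \eqref{eq:old}, but these require the latent perturbations to be known, at least approximately. \citet{gamella} treat the model without latent variables, under heterogeneity and truthfulness.

Changing variances are a classical source of identifiability in source separation \citep{pham}. The backShift method \citep{backshift} exploits them when the confounders are unperturbed. Among recent results, \citet{zou} require all $p$ error variances to vary in linearly independent ways, and the error cross-products to be uncorrelated with the source of this variation. \citet{xu} assume that the confounded noise terms are identifiable up to order and scale. \citet{zhang} use mean shifts from a single-target intervention on every variable. These methods allow confounding of any rank. We require low rank, but most variables may remain unperturbed and the latent perturbations are unknown.

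We borrow three further ideas. Bounding a space of rational vectors through the degrees of minors is standard in linear systems theory \citep{forney}. We move within an equivalence class by the covered edge reversals of \citet{chickering}. One of our examples exchanges a latent variable with a noise term, an ambiguity familiar from \citet{hoyer}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & \citet{taeb} & Theorem~\ref{thm:main}, case (a) & Theorem~\ref{thm:main}, case (b)\\
\midrule
Must be small & moral degree & moral degree & intervened children\\
Leading constant & $32$ & $4$ & $8$\\
Truthfulness & assumed & not needed & not needed\\
Heterogeneity & all targets & not needed & enough targets\\
Parameter space & compact & unrestricted & unrestricted\\
Estimator is given & $\inc_e^\s$ & a bound on $d^\s$ & a bound on $\kappa^\s$\\
\bottomrule
\end{tabular}
\caption{Guarantees under unknown targets and unknown latent perturbations. The cases refer to Assumption~\ref{as:spread}, and the constants are for tight degree bounds.}
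\label{tab:compare}
\end{table}

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, $\id$ for an identity matrix, $\mathbf e_i$ for a standard basis vector and $\col M$ for a column space. For a DAG $\D$ on $[p]$, $\|\D\|_0$ is the number of edges and $d(\D)$ is the maximal degree of the moral graph. For $\I\subseteq[p]$, $\kappa(\D,\I)$ is the largest number of children in $\I$ of any vertex. We write $B\sim\D$ if $B_{ij}\neq0$ only when $j\to i$ in $\D$.

For a subspace $U\subseteq\R^p$ with orthogonal projection $\mathcal P_U$, $\supp U$ is the set of coordinates that do not vanish on $U$, and $\inc[U]=\max_i\|\mathcal P_U\mathbf e_i\|_2$. Taking the trace of $\mathcal P_V$ gives
\begin{equation}\label{eq:inc}
\dim V\le|\supp V|\,\inc[U]^2\quad\text{for every subspace }V\subseteq U.
\end{equation}

\section{Modeling framework and maximum-likelihood estimator}

This section specifies the model and the score. It then describes the DAGs that would remain indistinguishable if the latent effects were removed.

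\subsection{Modeling framework}

We use the model of \citet{taeb}. In environment $e\in[m]$, the vector $X^e\in\R^p$, $p\ge2$, satisfies
\begin{equation}\label{eq:scm}
X^e=B^\s X^e+\Gamma^\s H^e+\epsilon^e,\qquad H^e\sim\mathcal N(0,\Psi_e^\s),\quad\epsilon^e\sim\mathcal N(0,\Omega^\s_e).
\end{equation}
Here $B^\s\sim\D^\s$ for a DAG $\D^\s$, and the latent vector $H^e\in\R^h$ is independent of $\epsilon^e$. The matrices $\Psi_e^\s$ and $\Omega_e^\s$ are positive definite, and $\Omega_e^\s$ is diagonal. Additive interventions are absorbed into $\epsilon^e$ and $H^e$. We take $\Gamma^\s$ to have full column rank, which can be arranged by merging latent variables.

For any parameters $(B,\Gamma,\{\Omega_e,\Psi_e\})$ of this form, with $\Gamma$ of any rank, put
\[
\Lambda=(\id-B)^{-1}\Gamma,\qquad C_e=(\id-B)^{-1}\Omega_e(\id-B)^{-T},\qquad\Sigma_e=C_e+\Lambda\Psi_e\Lambda^T.
\]
Thus $\Sigma_e$ is the covariance of $X^e$, and $C_e$ is its covariance given $H^e$. Stars mark population quantities. In \eqref{eq:old}, $d^\s=d(\D^\s)$, and $\inc_e^\s$ is the incoherence of the column space of
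\[
U_e^\s:=(C_e^\s)^{-1}\Lambda^\s=(\id-B^\s)^T(\Omega_e^\s)^{-1}\Gamma^\s.
\]

Let $\nu_{e,i}=[\Omega_e]_{ii}/[\Omega_1]_{ii}$. A variable $i$ is a \emph{target} if $\nu_{e,i}\ne1$ for some $e$, and $\I^\s$ is the set of true targets. Two variables $i,j$ lie in the same \emph{block} if $\nu_{e,i}=\nu_{e,j}$ for all $e$, that is, if their noise variances are proportional across environments. The blocks form a partition $\Pi$ of $[p]$, in which the non-targets make up one block. We call the interventions \emph{heterogeneous} if every target is alone in its block. This is implied by the heterogeneity assumption of \citet{taeb}.

\subsection{Scoring DAGs}

Fix integers $\bar d,\bar\kappa\ge0$. A \emph{candidate} is a triple $(\D,\I,\bar h)$ with $0\le\bar h\le p$ and
\[
d(\D)\le\bar d,\qquad\kappa(\D,\I)\le\bar\kappa.
\]
Only one of the two bounds will be needed, and the other may be set to $p$. A \emph{model of the candidate} is any $(B,\Gamma,\{\Omega_e,\Psi_e\})$ with $B\sim\D$, $\Gamma\in\R^{p\times\bar h}$ and all targets in $\I$. Let $\hat\Sigma_e$ be the sample covariance of $n_e$ independent copies of $X^e$, and let $n=\sum_en_e$. We define
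\begin{equation}\label{eq:score}
\mathrm{score}(\D,\I,\bar h)=\inf\sum_{e=1}^m\frac{n_e}{n}\Big(\log\det\Sigma_e+\mathrm{tr}(\Sigma_e^{-1}\hat\Sigma_e)\Big)+\lambda\big(\|\D\|_0+|\I|+p^2\bar h\big),
\end{equation}
where the infimum runs over all models of the candidate. The likelihood is that of \citet{taeb}. The weight $p^2$ makes the number of latent variables the leading term of the penalty. A \emph{fitted model} is one that attains the infimum to within $\lambda$. The output $\hat{\mathcal O}$ is the set of candidates whose score is within $\lambda/2$ of the smallest score.

\subsection{Equivalent DAGs}

The class $\I\mec(\D)$ of \citet{gamella} consists of the DAGs that are Markov equivalent to $\D$ and give each $i\in\I$ the same parents as $\D$ does. Arbitrary intervention strengths call for a more general notion.

\begin{defn}[$\Pi\mec$]
For a partition $\Pi$ of $[p]$, the class $\Pi\mec(\D)$ consists of the DAGs that are Markov equivalent to $\D$ and agree with $\D$ on the direction of every edge between different blocks.
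\end{defn}

Suppose that no two adjacent targets share a block, as is the case for heterogeneous interventions. Then the edges between different blocks are exactly the edges that touch a target, so that $\Pi^\s\mec(\D^\s)=\I^\s\mec(\D^\s)$.

Given $\{C_e\}$, a \emph{representation on} $\tilde\D$ is a pair $(\tilde B,\{\tilde\Omega_e\})$ with $\tilde B\sim\tilde\D$ that yields these matrices. A DAG carries at most one representation, because the rows of $\tilde B$ are regression coefficients computed from $C_1$.

\begin{proposition}[Equivalent DAGs given the latent variables]\label{prop:class}
Let $\{C_e\}$ arise from $B\sim\D$ and $\{\Omega_e\}$, with blocks $\Pi$.
\begin{enumerate}
\item[(i)] All representations have the same ratios $\nu_{e,i}$, and hence the same targets. If $\{i\}$ is a block, they also have the same row $B_{i,:}$.
\item[(ii)] Every DAG in $\Pi\mec(\D)$ carries a representation.
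\item[(iii)] Suppose that $\mathcal N(0,C_e)$ is faithful to $\D$ for some $e$, and that $\tilde\D$ carries a representation. Then $d(\tilde\D)\ge d(\D)$ and $\|\tilde\D\|_0\ge\|\D\|_0$. If the numbers of edges are equal, then $\tilde\D\in\Pi\mec(\D)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:class}. Setting $\tilde\Gamma=(\id-\tilde B)\Lambda$ extends a representation to a latent variable model with the same $C_e$, $\Lambda$ and $\Sigma_e$. No data can therefore separate the members of $\Pi^\s\mec(\D^\s)$. Moreover, $\I\mec(\D)\subseteq\Pi\mec(\D)$ for every model with targets in $\I$. So all DAGs in $\I\mec(\D)$ receive the same score when paired with $\I$ and $\bar h$, as \citet{taeb} also showed.

\section{Identifiability guarantees}

Throughout, $p$ and $m$ are fixed and $n\to\infty$ with each $n_e/n$ bounded away from zero. We take $\lambda\to0$ with $n\lambda\to\infty$, for example $\lambda=(\log n)/n$.

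We measure the denseness of the latent effects in two ways. For a subspace $Z\subseteq\R^h$, let
\begin{itemize}
\item $b_1(Z)$ be the number of blocks containing a variable $i$ such that $\Gamma^\s_{i,:}x\neq0$ for some $x\in Z$;
\item $b_2(Z)$ be the number of blocks containing a variable $i$ such that $\Gamma^\s_{i,:}\Psi_e^\s x/[\Omega_e^\s]_{ii}$ depends on $e$ for some $x\in Z$.
\end{itemize}
The \emph{observational spread} and the \emph{interventional spread} are
\[
\sobs=\max_{e}\min_{Z\ne\{0\}}\frac{|\supp(U_e^\s Z)|}{\dim Z},\qquad
\sint=\min_{Z\ne\{0\}}\frac{\min\{b_1(Z),b_2(Z)\}}{\dim Z}.
\]
Both are infinite if $h=0$, and neither depends on the units of the variables.

The first counts the variables reached per latent dimension. By \eqref{eq:inc}, $\sobs\ge(\inc_e^\s)^{-2}$ for every $e$. The second counts blocks and does not involve $B^\s$. The count $b_2$ discards blocks whose variance changes are mimicked by the latent perturbations. For $h=1$, at most one block is discarded, so $\sint$ is the number of blocks that the latent variable affects, or one less.

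\subsection{Impossibility results}

We first show what any guarantee in terms of these quantities must exclude.

\begin{proposition}[Indistinguishable models]\label{prop:impossible}
In each case below there are two models \eqref{eq:scm} with the same $\{\Sigma_e\}$ and the same number of edges, but with different $\{C_e\}$ and with DAGs that are not Markov equivalent. Both models have the stated properties.
\begin{enumerate}
\item[(i)] For every $k\ge1$: $h=1$, all variables receive heterogeneous interventions, $X^e\mid H^e$ is faithful, $d=\kappa=k$, and $\sobs=\sint=2k+1$.
\item[(ii)] For every prime $k$: $p=2(k^2+k+1)$, $h=m=1$, $X^1\mid H^1$ is faithful, every vertex has $k+1$ neighbors, and $\sobs=\inc^{-2}=p/2$.
\item[(iii)] For $d\to\infty$ along a sequence: $h=m=1$ and $\sobs=\inc^{-2}=(4-o(1))d$.
\item[(iv)] For every $k\ge1$: $h=m=2$, $X^e\mid H^e$ is faithful, $\kappa\le1$, and $b_1(Z)\ge2k-1$ for all $Z\ne\{0\}$.
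\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{app:impossible}. By (i), a spread of about twice the relevant degree is not enough. By (ii), the moral degree in \eqref{eq:old} cannot simply be replaced by the ordinary degree, so the interventions must be used. By (iv), $b_2$ cannot be left out of $\sint$.

\subsection{Equivalence class characterization under spread-out latent effects}

Let $\kappa^\s$ be the maximum of $\kappa(\D,\I^\s)$ over $\D\in\Pi^\s\mec(\D^\s)$. If no two adjacent targets share a block, this is just $\kappa(\D^\s,\I^\s)$.

\begin{assumption}[Spread-out latent effects]\label{as:spread}
We have $d^\s\le\bar d$ and $\kappa^\s\le\bar\kappa$, and at least one of the following holds:
\[
\text{(a)}\quad\sobs>2(d^\s+\bar d+1),\qquad\qquad\text{(b)}\quad\sint>4(\kappa^\s+\bar\kappa+3).
\]
\end{assumption}

\begin{assumption}[Faithfulness]\label{as:faith}
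$\mathcal N(0,C_e^\s)$ is faithful to $\D^\s$ for at least one $e$.
\end{assumption}

Case (b) with $\bar d=p$ places no restriction on the moral graph. The main step is to show that either case separates the latent effects from the rest of the model.

\begin{theorem}[Identifiability of the conditional covariances]\label{thm:deconf}
Suppose that Assumption~\ref{as:spread} holds, and fix a candidate with $\bar h\le h$. If a sequence of its models satisfies $\Sigma_e\seq\to\Sigma_e^\s$ for all $e$, then $C_e\seq\to C_e^\s$ for all $e$.
\end{theorem}

The proof is in Appendix~\ref{app:deconf}. The competing models need not have dense latent effects, and their parameters may diverge. This is why the estimator needs neither an incoherence constraint nor compactness.

\begin{theorem}[Equivalence class characterization]\label{thm:main}
Under Assumption~\ref{as:spread}, the following hold with probability tending to one.
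\begin{enumerate}
\item[(i)] Every $(\D,\I,\bar h)\in\hat{\mathcal O}$ has $\I=\I^\s$ and $\bar h=h$. If $\{i\}$ is a block, the parents of $i$ in $\D$ are $\{j:B^\s_{ij}\ne0\}$.
\item[(ii)] If Assumption~\ref{as:faith} also holds, then $\hat{\mathcal O}=\{(\D,\I^\s,h):\D\in\Pi^\s\mec(\D^\s)\}$.
\item[(iii)] If in addition no two adjacent targets share a block, then the DAGs that minimize the score are exactly those in $\I^\s\mec(\D^\s)$.
\end{enumerate}
Moreover, the fitted connectivity matrix of $(\D^\s,\I^\s,h)$ converges to $B^\s$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:main}. If all variables receive heterogeneous interventions, part (i) recovers the whole graph of $B^\s$ without faithfulness.

\medskip\noindent\emph{Remark 1 (optimality).} With tight bounds, the two conditions read $\sobs>4d^\s+2$ and $\sint>8\kappa^\s+12$. By Proposition~\ref{prop:impossible}(i), no estimator succeeds on all faithful models with $\sobs\ge2d^\s+1$, or on all those with $\sint\ge2\kappa^\s+1$. For Theorem~\ref{thm:deconf}, which does not assume faithfulness, Proposition~\ref{prop:impossible}(iii) shows that the constant $4$ in case (a) is best possible.

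\medskip\noindent\emph{Remark 2 (the degree bound).} Some input such as $\bar d$ is unavoidable. In one environment, a one-factor model without edges has the same law as a complete DAG without latent variables. For $p\ge3$ and nonzero loadings, each satisfies (a) with its own degree as $\bar d$.

\subsection{Guarantees for dense and for sparse moral graphs}

Our first corollary shows how few targets case (b) requires.

\begin{corollary}[Few targets suffice]\label{cor:few}
Let $h\ge1$ and $\bar d=p$. Fix any $\{\Omega_e^\s,\Psi_e^\s\}$ with more than $(8\bar\kappa+13)h$ blocks. For all $\Gamma^\s$ outside a Lebesgue null set, Assumption~\ref{as:spread} holds for every DAG $\D^\s$ with $\kappa^\s\le\bar\kappa$ and every $B^\s\sim\D^\s$.

In particular, let $\D^\s$ have out-degrees at most $p/(120h)$, and let $\bar\kappa=\lceil2\log_2p\rceil$. Suppose that $(8\bar\kappa+14)h\le p$ targets are drawn uniformly at random and receive heterogeneous interventions. Then there are enough blocks, and $\kappa^\s\le\bar\kappa$ with probability at least $1-1/p$.
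\end{corollary}

Two environments can provide any number of blocks up to $p$. The bound $p/(120h)$ on out-degrees should be compared with the bound $p/(32h)$ that \eqref{eq:old} imposes on the moral degree.

The second corollary concerns the estimator of \citet{taeb} itself. It has the likelihood of \eqref{eq:score}, no degree bounds, and the penalty $\lambda(\|\D\|_0+p\,d(\D)+\gamma|\I|)$ with $0<\gamma\le d^\s$. Its models are constrained by $\inc[\col(C_e^{-1}\Lambda)]\le2\inc_e^\s$ for all $e$.

\begin{corollary}[The estimator of Taeb et al.]\label{cor:old}
Suppose that \eqref{eq:old} and Assumption~\ref{as:faith} hold. With probability tending to one, every minimizer has $\I=\I^\s$ and $\D\in\Pi^\s\mec(\D^\s)$. If no two adjacent targets share a block, the minimizing DAGs are exactly those in $\I^\s\mec(\D^\s)$. The connectivity matrix fitted on $\D^\s$ converges to $B^\s$ in probability.

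The same holds if the incoherence constraint is replaced by $\bar h\le h$. In that case it is enough that $9d^\s(\inc_e^\s)^2<1$ for one $e$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\medskip\noindent\emph{Remark 3.} The argument in the arXiv version of \citet{taeb} bounds the incoherence of a sum of two subspaces by a multiple of their incoherences. That bound fails for the lines spanned by the all-ones vector $\mathbf 1$ and by $\mathbf 1+\mathbf e_1$. We do not use it, and Corollary~\ref{cor:old} confirms the conclusion of their theorem.

\section{Discussion and Future Work}

Interventions of unknown location help to remove latent confounding, in addition to orienting edges. They do so in graphs whose conditional precision matrices have no zeros at all. Several questions remain open. The constant in case (b) is determined only up to a factor of four, and that in case (a) up to a factor of two among faithful models. Our guarantees are for fixed $p$, and a quantitative form of Lemma~\ref{lem:poles} would be a route to finite-sample bounds. Finally, we analyze global optima of the score and do not give an efficient algorithm for finding them.

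\begin{thebibliography}{99}\small
\bibitem[Chandrasekaran et~al.(2011)]{chandra11} V.~Chandrasekaran, S.~Sanghavi, P.~Parrilo and A.~Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.}, 21:572--596, 2011.
\bibitem[Chandrasekaran et~al.(2012)]{chandra12} V.~Chandrasekaran, P.~Parrilo and A.~Willsky. Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.}, 40:1935--1967, 2012.
\bibitem[Chickering(1995)]{chickering} D.~M. Chickering. A transformational characterization of equivalent Bayesian network structures. In \emph{UAI}, 1995.
\bibitem[Forney(1975)]{forney} G.~D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control}, 13:493--520, 1975.
\bibitem[Frot et~al.(2019)]{frot} B.~Frot, P.~Nandy and M.~Maathuis. Robust causal structure learning with some hidden variables. \emph{J. R. Stat. Soc. B}, 81:459--487, 2019.
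\bibitem[Gamella et~al.(2022)]{gamella} J.~Gamella, A.~Taeb, C.~Heinze-Deml and P.~B\"uhlmann. Characterization and greedy learning of Gaussian structural causal models under unknown interventions. arXiv:2211.14897, 2022.
\bibitem[Hauser and B\"uhlmann(2012)]{hauser} A.~Hauser and P.~B\"uhlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. \emph{J. Mach. Learn. Res.}, 13:2409--2464, 2012.
\bibitem[Hoyer et~al.(2008)]{hoyer} P.~Hoyer, S.~Shimizu, A.~Kerminen and M.~Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{Int. J. Approx. Reason.}, 49:362--378, 2008.
\bibitem[Hsu et~al.(2011)]{hsu} D.~Hsu, S.~Kakade and T.~Zhang. Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inf. Theory}, 57:7221--7234, 2011.
\bibitem[Pham and Cardoso(2001)]{pham} D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. \emph{IEEE Trans. Signal Process.}, 49:1837--1848, 2001.
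\bibitem[Rothenh\"ausler et~al.(2015)]{backshift} D.~Rothenh\"ausler, C.~Heinze, J.~Peters and N.~Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. In \emph{NeurIPS}, 2015.
\bibitem[Taeb et~al.(2024)]{taeb} A.~Taeb, J.~Gamella, C.~Heinze-Deml and P.~B\"uhlmann. Learning and scoring Gaussian latent variable causal models with unknown additive interventions. \emph{J. Mach. Learn. Res.}, 25(293):1--68, 2024. arXiv:2101.06950.
\bibitem[Tian and Pearl(2001)]{tian} J.~Tian and J.~Pearl. Causal discovery from changes. In \emph{UAI}, 2001.
\bibitem[Verma and Pearl(1990)]{verma} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In \emph{UAI}, 1990.
\bibitem[Xu et~al.(2026)]{xu} D.~Xu, A.~Hyv\"arinen and S.~Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134, 2026.
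\bibitem[Zhang and Li(2026)]{zhang} Y.~Zhang and H.~Li. Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838, 2026.
\bibitem[Zou et~al.(2026)]{zou} J.~Zou, W.~Li and W.~Lin. Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219, 2026.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:class}}\label{app:class}

\noindent\underline{Part (i).} Let $T_e=C_eC_1^{-1}$. Every representation satisfies
\begin{equation}\label{eq:T}
T_e=(\id-\tilde B)^{-1}\tilde\Omega_e\tilde\Omega_1^{-1}(\id-\tilde B).
\end{equation}
In a topological order the outer factors are unit lower triangular. Hence $\tilde\nu_{e,i}=[T_e]_{ii}$, which does not depend on the representation. By \eqref{eq:T}, the rows of $\id-\tilde B$ form a basis of common left eigenvectors of the $T_e$, and row $i$ has eigenvalues $(\nu_{e,i})_e$. If $\{i\}$ is a block, this common eigenspace is a line. The row is then determined, since its $i$th entry is $1$.

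\medskip\noindent\underline{Admissible orders.} Call an order $\pi$ of $[p]$ \emph{admissible} if all $T_e$ are lower triangular in it. By \eqref{eq:T}, a topological order of a DAG that carries a representation is admissible.

Conversely, let $B_\pi$ hold the coefficients from regressing each variable on its predecessors in $\pi$, under $C_1$. Then $\Omega_\pi=(\id-B_\pi)C_1(\id-B_\pi)^T$ is diagonal. If $\pi$ is admissible, the matrix
\[
(\id-B_\pi)C_e(\id-B_\pi)^T=(\id-B_\pi)T_e(\id-B_\pi)^{-1}\Omega_\pi
\]
is symmetric and triangular, and therefore diagonal. So $B_\pi$ gives a representation. If $j$ immediately precedes $i$ in such an order, the corresponding $2\times2$ block of \eqref{eq:T} yields
\begin{equation}\label{eq:adjacent}
[T_e]_{ij}=[B_\pi]_{ij}(\nu_{e,j}-\nu_{e,i}).
\end{equation}

\noindent\underline{Part (ii).} An edge $j\to i$ is \emph{covered} if the parents of $i$ are $j$ and the parents of $j$. By \citet[Theorem~2]{chickering}, two Markov equivalent DAGs are connected by reversals of covered edges, within their MEC, and only edges on which they differ are reversed. It is thus enough to treat the reversal of one covered edge $j\to i$ inside a block, in a DAG that carries a representation.

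As the edge is covered, that DAG has a topological order in which $j$ immediately precedes $i$. By \eqref{eq:adjacent}, $[T_e]_{ij}=0$ for all $e$. Exchanging $i$ and $j$ therefore gives an admissible order $\pi$. This order is topological for the new DAG, to which $\mathcal N(0,C_1)$ is Markov. Hence $B_\pi$ is supported on the new DAG.

\medskip\noindent\underline{Part (iii).} The blocks do not depend on the labeling of the environments, so we may take $e=1$. The law $\mathcal N(0,C_1)$ is Markov to $\tilde\D$ and faithful to $\D$. Every d-separation of $\tilde\D$ therefore holds in $\D$. It follows that the skeleton and the moral graph of $\tilde\D$ contain those of $\D$.

Suppose that the numbers of edges agree, so the skeletons agree. The endpoints of an unshielded triple then have a common separating set in the two DAGs. In each DAG, the middle vertex is a collider exactly when it lies outside this set. So the DAGs are Markov equivalent.

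Take a topological order of each DAG. Transform the first into the second by exchanging consecutive elements, using only pairs on which the two orders disagree. Both orders are admissible, so the entries of $T_e$ at such pairs vanish, and every intermediate order is admissible. Suppose that $j\to i$ in $\D$ and $i\to j$ in $\tilde\D$. Then $[T_e]_{ij}=0$, and $j$ immediately precedes $i$ in some intermediate order $\pi$. By faithfulness, adjacent variables are dependent given any set, so $[B_\pi]_{ij}\ne0$. By \eqref{eq:adjacent}, $i$ and $j$ share a block. \qed

\section{Proof of Theorem~\ref{thm:deconf}}\label{app:deconf}

Let $(\D,\I,\bar h)$ be the candidate. Since $0\preceq C_e\seq\preceq\Sigma_e\seq$, the matrices $C_e\seq$ are bounded, and it suffices to identify their subsequential limits. Passing to a subsequence, we assume that $C_e\seq\to C_e^\s-K_e$ for all $e$. We also assume that the spaces $\col\Lambda\seq$ have a fixed dimension and converge to a space $\tilde W$. We must show that all $K_e$ vanish.

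Put $W=\col\Lambda^\s$. For a family $\{M_e\}$ and $t\in\R^m$, write $M(t)=\sum_et_eM_e$. Taking limits in $\Sigma_e\seq=C_e\seq+\Lambda\seq\Psi_e\seq(\Lambda\seq)^T$ gives
\begin{equation}\label{eq:K}
K(t)=Q(t)-\Lambda^\s\Psi^\s(t)(\Lambda^\s)^T,\qquad Q(t)\text{ symmetric},\quad\col Q(t)\subseteq\tilde W.
\end{equation}
Let $a_i^T$ be row $i$ of $\id-B^\s$, and let $\omega_i(t)=[\Omega^\s(t)]_{ii}$. Define $a_i\seq$ and $\omega_i\seq$ in the same way. Two of the linear forms $\omega_i$ are proportional exactly when their indices share a block.

Call $t$ a \emph{weight} if it is nonzero and has nonnegative entries. For a weight $t$, the matrices $\Psi^\s(t)$, $C^\s(t)$ and $C\seq(t)$ are positive definite. We set $V(t)=\col(C^\s(t)^{-1}K(t))$ and
\begin{equation}\label{eq:Delta}
\Delta\seq(t):=C\seq(t)^{-1}-C^\s(t)^{-1}=\sum_{i=1}^p\frac{a_i\seq(a_i\seq)^T}{\omega_i\seq(t)}-\sum_{i=1}^p\frac{a_ia_i^T}{\omega_i(t)}.
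\end{equation}
In each sum, only $j$ and its children contribute to column $j$. The proof uses three lemmas.

\begin{lemma}[Position of the two latent spaces]\label{lem:position}
Let $q=h-\dim(W\cap\tilde W)$ and $Z_0=(\Lambda^\s)^T\tilde W^\perp$, and let $t$ be a weight.
\begin{enumerate}
\item[(i)] We have $\dim Z_0=q$, and $K(t)w=-\Lambda^\s\Psi^\s(t)(\Lambda^\s)^Tw$ for $w\in\tilde W^\perp$. In particular, $\dim(W\cap\col K(t))\ge q$.
\item[(ii)] If $\bar h\le h$, every subspace $Y\subseteq\col K(t)$ satisfies $\dim(W\cap Y)\ge\dim Y-q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The orthogonal complement of $Z_0$ is $\{x:\Lambda^\s x\in\tilde W\}$, which has dimension $h-q$ because $\Lambda^\s$ is injective. The rest of (i) follows from \eqref{eq:K}. For (ii), $Y$ lies in $W+\tilde W$, in which $W$ has codimension $\dim\tilde W-\dim(W\cap\tilde W)\le q$.
\end{proof}

\begin{lemma}[A few columns determine $V(t)$]\label{lem:columns}
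Let $t$ be a weight with $r=\rank K(t)\ge1$. Let $P$ index $r$ independent rows of $C^\s(t)^{-1}K(t)$. For large $\ell$, the columns of $\Delta\seq(t)$ indexed by $P$ are independent, and their span converges to $V(t)$. Consequently,
\begin{equation}\label{eq:support}
|\supp V(t)|\le r\,(d^\s+d(\D)+1).
\end{equation}
\end{lemma}

\begin{proof}
We drop $t$ and put $S=(C^\s)^{-1/2}$. The symmetric matrices $E\seq=\id-SC\seq S$ have eigenvalues below $1$ and converge to $SKS$, which has rank $r$. So $r$ of their eigenvalues stay away from zero, and the others tend to zero. Furthermore, $\Delta\seq=S\phi(E\seq)S$ with $\phi(x)=x/(1-x)$. Hence
\[
\Delta\seq=F\seq\Phi\seq(F\seq)^T+o(1),
\]
where $S^{-1}F\seq$ consists of orthonormal eigenvectors for those $r$ eigenvalues. The matrix $\Phi\seq$ is diagonal, and its inverse is bounded because $1/\phi(x)=1/x-1$.

Every subsequence has a further subsequence along which $F\seq$ converges to a basis $F$ of $V(t)$. The matrix $F_{P,:}$ is invertible by the choice of $P$. Along this subsequence,
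\[
\Delta\seq_{:,P}\,(F\seq_{P,:})^{-T}(\Phi\seq)^{-1}=F\seq+o(1)\to F.
\]
This proves the first claim. By \eqref{eq:Delta}, column $j$ of $\Delta\seq$ is supported on $j$ and its neighbors in the two moral graphs. These sets do not depend on $\ell$, and \eqref{eq:support} follows.
\end{proof}

\begin{lemma}[Counting poles]\label{lem:poles}
Suppose that $r=\max_t\rank K(t)\ge1$, and let $\delta=\kappa^\s+\bar\kappa+3$. There are a set $J$, obtained from $[p]$ by removing at most $r\delta$ blocks, and vectors $y_i\in\R^p$ such that
\[
K(t)a_i=\omega_i(t)\,y_i\quad\text{and}\quad a_j^Ty_i=0\qquad\text{for all }i,j\in J\text{ and all }t.
\]
\end{lemma}

\begin{proof}
The maximal rank is attained on a dense set, and so at some $t_0$ with positive entries. Let $P$ and $P'$ index $r$ independent rows of $C^\s(t_0)^{-1}K(t_0)$ and of $K(t_0)$, respectively. These rows stay independent on an open set $\mathcal T\ni t_0$ of weights. For $t\in\mathcal T$, $K(t)$ has rank $r$, and a vector in $\col K(t)$ is determined by its coordinates in $P'$.

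\medskip\noindent\underline{Step 1: clearing denominators.} Consider the denominators in column $j$ of \eqref{eq:Delta}. There are two for $j$ itself, at most $\kappa^\s$ for its $\D^\s$-children in $\I^\s$, and at most $\bar\kappa$ for its $\D$-children in $\I$. All others are multiples of $\sum_et_e$. So there is a product $g_j\seq$ of at most $\delta$ linear forms, positive on $\mathcal T$, such that $g_j\seq\Delta\seq_{:,j}$ is a polynomial vector of degree at most $\delta-1$. The $p\times r$ matrix
\[
N\seq(t)=C^\s(t)\,\big[g_j\seq(t)\,\Delta\seq(t)_{:,j}\big]_{j\in P}
\]
is then polynomial of degree at most $\delta$. Since $a_i^TC^\s(t)=\omega_i(t)\,\mathbf e_i^T(\id-B^\s)^{-T}$, the form $\omega_i$ divides every entry of $a_i^TN\seq$. By Lemma~\ref{lem:columns}, $\col N\seq(t)\to\col K(t)$ for each $t\in\mathcal T$. In particular, $\det N\seq_{P',:}(t_0)\neq0$ for large $\ell$.

\medskip\noindent\underline{Step 2: passing to the limit.} Let $G\seq=N\seq\,\mathrm{adj}(N\seq_{P',:})$, where $\mathrm{adj}$ is the adjugate. For large $\ell$ this matrix is nonzero and has three properties:
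\begin{itemize}
\item its entries are polynomials of degree at most $r\delta$;
\item its rows in $P'$ form a polynomial multiple of $\id$;
\item $\omega_i$ divides $a_i^TG\seq$ for every $i$.
\end{itemize}
These properties define a finite-dimensional vector space that does not depend on $\ell$. After scaling to unit norm, a subsequence of $G\seq$ converges to some $G\ne0$ in that space. Write $G_{P',:}=f\,\id$, where $\deg f\le r\delta$.

For $t\in\mathcal T$, the columns of $G(t)$ lie in $\col K(t)$ and are determined by their coordinates in $P'$. Hence $f\ne0$. For the same reason, any polynomial vector $v$ with $v(t)\in\col K(t)$ on $\mathcal T$ satisfies
\begin{equation}\label{eq:cramer}
f\,v=G\,v_{P'}
\end{equation}
on $\mathcal T$, and thus identically.

\medskip\noindent\underline{Step 3: divisibility.} Let $J=\{i:\omega_i\text{ does not divide }f\}$. Different blocks give non-proportional linear forms, so at most $r\delta$ blocks are removed. Multiply \eqref{eq:cramer} by $a_i^T$. As $\omega_i$ is prime, it divides $a_i^Tv$ for every $i\in J$ and every $v$ as above.

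We apply this twice. First let $v$ run through the columns of $K$. Since $K$ is symmetric and linear in $t$, we get $K(t)a_i=\omega_i(t)y_i$ with a constant vector $y_i$. This vector lies in $\col K(t)$ for all $t\in\mathcal T$, so we may next take $v=y_i$. For $j\in J$, the form $\omega_j$ then divides the constant $a_j^Ty_i$, which must be zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deconf}]
If $h=0$, then $C_e\seq=\Sigma_e\seq$ and $C_e^\s=\Sigma_e^\s$, and there is nothing to prove. Let $h\ge1$.

\medskip\noindent\underline{Case (a).} Let $e$ attain the maximum in the definition of $\sobs$, and put $U(t)=C^\s(t)^{-1}\Lambda^\s$. At $t=\mathbf e_e$,
\begin{equation}\label{eq:nearby}
|\supp(U(t)Z)|\ge\sobs\dim Z\quad\text{for all subspaces }Z.
\end{equation}
Equivalently, $|A|\ge\sobs\dim\ker U(t)_{[p]\setminus A,:}$ for all $A\subseteq[p]$. Small perturbations do not increase the dimension of a kernel, so \eqref{eq:nearby} holds on a nonempty open set of weights.

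Take $t$ in this set and suppose that $r=\rank K(t)\ge1$. Let $Z=\{x:\Lambda^\s x\in\col K(t)\}$. By Lemma~\ref{lem:position}, $\dim Z\ge\max\{q,r-q\}\ge r/2$. Since $U(t)Z\subseteq V(t)$, \eqref{eq:support} and \eqref{eq:nearby} give $\sobs\,r/2\le r(d^\s+\bar d+1)$. This contradicts (a). The linear map $K$ thus vanishes on an open set, and so everywhere.

\medskip\noindent\underline{Case (b).} Suppose that $K\ne0$, and take $r$, $\delta$, $J$ and $y_i$ from Lemma~\ref{lem:poles}. We find two subspaces of $\R^h$ that reach few blocks.

The first is $Z_0$. Let $x=(\Lambda^\s)^Tw$ with $w\in\tilde W^\perp$, and let $i\in J$. Since $a_i^T\Lambda^\s=\Gamma^\s_{i,:}$, Lemmas~\ref{lem:position} and~\ref{lem:poles} give
\[
\Gamma^\s_{i,:}\Psi^\s_ex=-a_i^TK_ew=-[\Omega_e^\s]_{ii}\,y_i^Tw\qquad\text{for all }e.
\]
So no block in $J$ counts towards $b_2(Z_0)$, and $\sint\,q\le b_2(Z_0)\le r\delta$.

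For the second, fix a weight $t$ with $\rank K(t)=r$. Let $A=(\id-B^\s)_{J,:}$ and $Y=\ker A\cap\col K(t)$, so that $\dim Y=r-\rank(AK(t))$. By Lemma~\ref{lem:poles}, $AK(t)A^T=0$. Thus $Y$ contains $\col(K(t)A^T)$, and $\dim Y\ge\rank(AK(t))$. Together these give $\dim Y\ge r/2$. By Lemma~\ref{lem:position}(ii), the space $Z_1=\{x:\Lambda^\s x\in Y\}$ has dimension at least $r/2-q$. For $x\in Z_1$ we have $\Gamma^\s_{J,:}x=A\Lambda^\s x=0$. Hence $\sint(r/2-q)\le b_1(Z_1)\le r\delta$.

Adding the two bounds gives $\sint\le4\delta$, which contradicts (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call a candidate \emph{compatible} if some sequence of its models has $\Sigma_e\seq\to\Sigma_e^\s$ for all $e$. The next lemma holds for any finite family of candidates that includes a compatible one, and for any penalty $\lambda\mathcal R$ with $\mathcal R$ a fixed function of the candidate. It also allows extra constraints on the models.

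\begin{lemma}[Optimal candidates in large samples]\label{lem:limit}
Let $\mathcal O$ be the set of compatible candidates with the smallest $\mathcal R$. Let $\eta>0$ be smaller than every gap between distinct values of $\mathcal R$. With probability tending to one, $\mathcal O$ is the set of candidates whose score is within $\eta\lambda$ of the minimum. The fitted covariances of a compatible candidate converge in probability to $\{\Sigma_e^\s\}$.
\end{lemma}

\begin{proof}
Up to a term shared by all models, the likelihood part of \eqref{eq:score} equals
\[
L=\sum_e\frac{n_e}n\sum_{k=1}^p(\mu_{e,k}-1-\log\mu_{e,k})\ge0,
\]
where the $\mu_{e,k}$ are the eigenvalues of $\Sigma_e^{-1}\hat\Sigma_e$. Since $\hat\Sigma_e-\Sigma_e^\s=O_P(n^{-1/2})$, we have $L=O_P(1/n)$ at $\{\Sigma_e^\s\}$. By continuity, $\inf L=O_P(1/n)=o_P(\lambda)$ for every compatible candidate.

Conversely, a small value of $L$ forces all $\mu_{e,k}$ to be near $1$. So, outside any fixed neighborhood of $\{\Sigma_e^\s\}$, $L$ exceeds a positive constant with probability tending to one. This bound applies to all models of an incompatible candidate. Both claims follow because $\lambda\to0$.
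\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\mathcal R$ is an integer, so $\hat{\mathcal O}=\mathcal O$ with probability tending to one. The candidate $(\D^\s,\I^\s,h)$ is compatible, and $\|\D\|_0+|\I|\le p(p+1)/2<p^2$ for every candidate. Hence every member of $\mathcal O$ has $\bar h\le h$.

Consider a compatible candidate $(\D,\I,\bar h)$ with $\bar h\le h$, and a sequence of models that witnesses this. By Theorem~\ref{thm:deconf}, $C_e\seq\to C_e^\s$. The rows of $B\seq$ are regression coefficients computed from $C_1\seq$, so $B\seq$ converges. Then $\Omega_e\seq=(\id-B\seq)C_e\seq(\id-B\seq)^T$ converges to a positive definite diagonal matrix. Thus $\D$ carries a representation of $\{C_e^\s\}$ with targets in $\I$, and $\I^\s\subseteq\I$ by Proposition~\ref{prop:class}(i). Also, $\Sigma_1\seq-C_1\seq$ has rank at most $\bar h$ and a limit of rank $h$, so $\bar h=h$. Conversely, a candidate $(\D,\I,h)$ is compatible if $\I\supseteq\I^\s$ and $\D$ carries a representation.

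Deleting edges or targets increases neither $d$ nor $\kappa$. A member of $\mathcal O$ therefore has $\I=\I^\s$, and its DAG is the support of its representation. Proposition~\ref{prop:class}(i) now gives part (i).

Every DAG in $\Pi^\s\mec(\D^\s)$ satisfies both degree bounds when paired with $\I^\s$. So part (ii) follows from Proposition~\ref{prop:class}(ii) and (iii). In part (iii), $\Pi^\s\mec(\D^\s)=\I^\s\mec(\D^\s)$, and all members of $\mathcal O$ have the same score, as noted after Proposition~\ref{prop:class}.

Finally, Lemma~\ref{lem:limit} and Theorem~\ref{thm:deconf} show that the fitted $C_1$ of $(\D^\s,\I^\s,h)$ converges in probability to $C_1^\s$. Its regression coefficients converge to $B^\s$.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:few}}

Let $s$ be the number of blocks, and choose one variable from each. Choose $t$ so that the numbers $\nu_i=\omega_i(t)/[\Omega_1^\s]_{ii}$ are distinct for the chosen variables. The matrix $M_i=\Psi^\s(t)-\nu_i\Psi_1^\s$ is singular for at most $h$ of them, and we discard those. For the remaining variables and almost every $\Gamma^\s$, any $h$ of the rows $\Gamma^\s_{i,:}$ are independent, and so are any $h$ of the rows $\Gamma^\s_{i,:}M_i$. This condition does not involve $B^\s$.

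Let $Z$ have dimension $w\ge1$. At most $h-w$ rows of either family annihilate $Z$. If $\Gamma^\s_{i,:}\Psi_e^\s x/[\Omega_e^\s]_{ii}$ does not depend on $e$, then $\Gamma^\s_{i,:}M_ix=0$. So $b_1(Z)$ and $b_2(Z)$ are both at least $s-2h+w$. As $s\ge2h$ and $w\le h$,
\[
\sint\ge s/h-1>8\bar\kappa+12\ge4(\kappa^\s+\bar\kappa+3).
\]

In the second claim there are $s'=(8\bar\kappa+14)h\le22\bar\kappa h$ targets, each forming a block. A given vertex has at least $\bar\kappa$ of them as children with probability at most
\[
\binom{s'}{\bar\kappa}\Big(\frac1{120h}\Big)^{\bar\kappa}\le\Big(\frac{22\exp(1)}{120}\Big)^{\bar\kappa}\le2^{-\bar\kappa}\le p^{-2}.
\]
A union bound over the vertices completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:old}}

We apply Lemma~\ref{lem:limit} with $\mathcal R=\|\D\|_0+p\,d(\D)+\gamma|\I|$. The true candidate is compatible, and its penalty is at most $pd^\s/2+pd^\s+pd^\s$. Every $(\D,\I,\bar h)\in\mathcal O$ therefore has $d(\D)\le5d^\s/2$. Since $d^\s\ge\gamma>0$ is an integer,
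\[
d^\s+d(\D)+1\le9d^\s/2.
\]
We claim that $\Sigma_e\seq\to\Sigma_e^\s$ for all $e$ implies $C_e\seq\to C_e^\s$ for such a candidate. Under the constraint $\bar h\le h$, this is case (a) of Theorem~\ref{thm:deconf} with $\bar d=\lfloor5d^\s/2\rfloor$ and $\bar\kappa=p$, because $\sobs>9d^\s$.

Under the incoherence constraint we use the setup of Appendix~\ref{app:deconf}, with Lemmas~\ref{lem:position}(i) and~\ref{lem:columns}. Neither requires $\bar h\le h$. Note that if $\Sigma$ and $C$ are invertible and $\col(\Sigma-C)\subseteq Y$, then $\Sigma^{-1}Y=C^{-1}Y$. Fix $e$. The spaces $(C_e\seq)^{-1}\col\Lambda\seq=(\Sigma_e\seq)^{-1}\col\Lambda\seq$ converge to $\tilde U=(\Sigma_e^\s)^{-1}\tilde W$. Hence $\inc[\tilde U]\le2\inc_e^\s$.

Let $r=\rank K_e$ and $V=V(\mathbf e_e)$. The space $V$ lies in $(C_e^\s)^{-1}(W+\tilde W)=(\Sigma_e^\s)^{-1}(W+\tilde W)$, in which $\tilde U$ has codimension $q$. So $\dim(V\cap\tilde U)\ge r-q$. Lemma~\ref{lem:position}(i) gives $\dim(V\cap\col U_e^\s)\ge q$. By \eqref{eq:inc} and \eqref{eq:support},
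\[
r\le5(\inc_e^\s)^2\,|\supp V|\le\tfrac{45}{2}\,d^\s(\inc_e^\s)^2\,r.
\]
Condition \eqref{eq:old} forces $r=0$, which proves the claim.

As in Appendix~\ref{app:main}, $\D$ carries a representation and $\I\supseteq\I^\s$. By Proposition~\ref{prop:class}(ii) and (iii), the pairs $(\D,\I)$ that occur in $\mathcal O$ are exactly those with $\I=\I^\s$ and $\D\in\Pi^\s\mec(\D^\s)$. Here we use that changing the representation preserves $C_e$ and $\Lambda$, and hence both constraints. For the same reason, scores are constant on $\I^\s\mec(\D^\s)$. The remaining statements follow as in Appendix~\ref{app:main}. \qed

\section{Proof of Proposition~\ref{prop:impossible}}\label{app:impossible}

\noindent\underline{Part (i).} Let $H,\epsilon_0,\dots,\epsilon_{2k}$ have variance $1$ in the first environment, and pairwise distinct variances above $1$ in the second. Put $\tilde H=-\epsilon_0$. The same random vector satisfies both of the following systems:
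\[
\begin{array}{lll}
X_0=H+\epsilon_0, & X_0=-\tilde H+H, &\\
X_j=H+\epsilon_j, & X_j=X_0+\tilde H+\epsilon_j, &1\le j\le k,\\
X_j=-X_0+H+\epsilon_j,\qquad & X_j=\tilde H+\epsilon_j, &k<j\le2k.
\end{array}
\]
On the right, $\tilde H$ is the latent variable and $H$ is the noise of $X_0$. Each DAG is a star with $k$ leaves together with isolated vertices. So both models are faithful and have $d=\kappa=k$, while the DAGs share no edge. In both, $U_1=(\pm(k+1),1,\dots,1)^T$, and all $2k+1$ blocks count towards $b_1$ and $b_2$.

\medskip\noindent
Parts (ii) and (iii) use a consequence of the Sherman--Morrison formula. If $\Theta\succ0$ and $C^{-1}=\Theta+uu^T$, then $\Theta^{-1}=C+\Lambda\Lambda^T$ for a vector $\Lambda$ such that $C^{-1}\Lambda$ is a nonzero multiple of $u$.

\medskip\noindent\underline{Part (ii).} Let $M$ be the line--point incidence matrix of the projective plane of order $k$, so that $M^TM=MM^T=k\,\id+\mathbf 1\mathbf 1^T$. Take one variable for each point and each line, and write a vector as $(x,y)$ accordingly. For small $\beta>0$, let $\Theta\succ0$ have the quadratic form $\|x\|^2+\|y\|^2-2\beta y^TMx$. Adding $\beta^2(\mathbf 1^Tx)^2$ gives
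\[
(1-k\beta^2)\|x\|^2+\|y-\beta Mx\|^2.
\]
This is the precision form of a model on the incidence graph directed from points to lines. Adding $\beta^2(\mathbf 1^Ty)^2$ instead gives the opposite direction. The two DAGs have different v-structures, and in both models $u$ has $p/2$ equal nonzero entries.

It remains to check faithfulness, and by symmetry we treat the first model. Scale the points to unit variance, so that the edge weight is $b=\beta/\sqrt{1-k\beta^2}$. Given a conditioning set, let $M'$ be the submatrix of $M$ for the conditioned lines and the unconditioned points. The conditional covariance of two other variables is a power of $b$ times
\[
v^T(\id+b^2M'^TM')^{-1}v'.
\]
Here each of $v,v'$ is the indicator of the point concerned, or of the unconditioned points on the line concerned. The interior of a d-connecting path alternates between unconditioned points and conditioned lines. Such a path therefore gives $v^T(M'^TM')^jv'>0$ for some $j\ge0$. The displayed rational function of $b$ then has a nonzero Taylor coefficient, and so finitely many zeros. All but finitely many small $\beta$ give a faithful model.

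\medskip\noindent\underline{Part (iii).} Take disjoint groups $L_1,\dots,L_{2k},R_1,\dots,R_{2k}$ of $k^2$ variables each, with unions $L$ and $R$. Let $x$ collect these $4k^3$ coordinates. For $c\in\{0,1\}$, let $M_c$ have the rows $\mathbf 1_{L_i}^T+(-1)^c\mathbf 1_{R_j}^T$, for the $2k^2$ pairs with $i+j\equiv c\pmod2$. Add one variable for each row, collected in $y_c$. With $u_c=\mathbf 1_L+(-1)^c\mathbf 1_R$,
\[
M_0^TM_0-M_1^TM_1=\mathbf 1_L\mathbf 1_R^T+\mathbf 1_R\mathbf 1_L^T=\tfrac12(u_0u_0^T-u_1u_1^T).
\]
For small $\beta>0$ and $c'=1-c$, consider the quadratic form
\[
S_c=\|y_c-\beta M_cx\|^2+\|x-\beta M_{c'}^Ty_{c'}\|^2+y_{c'}^T(\id-\beta^2M_{c'}M_{c'}^T)y_{c'}.
\]
It is the precision form of a model whose DAG is complete on $y_{c'}$ and has edges $y_{c'}\to x\to y_c$ along the nonzero entries of $M_{c'}$ and $M_c$. The two DAGs have equally many edges and different skeletons.

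Expanding gives $S_0-S_1=\beta^2(\|M_0x\|^2-\|M_1x\|^2)$. Hence $\Theta=S_c-\frac{\beta^2}2(u_c^Tx)^2$ does not depend on $c$, and it is positive definite for small $\beta$. Both resulting models have $\sobs=\inc^{-2}=4k^3$. In the moral graph, a variable in $x$ is adjacent to the rest of its group, to $k$ groups on the other side, and to $2k$ added variables. An added variable has at most $4k^2$ neighbors. So $d=(1+o(1))k^3$.

\medskip\noindent\underline{Part (iv).} Let $\Psi_1=\id$, $\Psi_2=\mathrm{diag}(2,3)$ and $x=(1,1)^T$. For $i\in[2k]$, let $X_i=\Gamma_{i,:}H+\epsilon_i$ with $\Gamma_{i,:}=(1,i)$ and $[\Omega_e]_{ii}=\Gamma_{i,:}\Psi_ex$. The ratios $(2+3i)/(1+i)$ are distinct, and any two rows of $\Gamma$ are independent. So $b_1(Z)\ge2k-1$ for $Z\ne\{0\}$.

In both environments, $\xi=\sum_i\epsilon_i-x^TH$ is uncorrelated with every $X_i$, and hence independent of $(X_1,\dots,X_{2k})$. With a new independent noise term $\epsilon_0$, put
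\[
X_0=-\sum_{i\le k}X_i+(\xi+\epsilon_0)=\sum_{i>k}X_i-\Big(x^T+\sum_{i=1}^{2k}\Gamma_{i,:}\Big)H+\epsilon_0.
\]
The second expression defines one model. The first defines another, once $\xi+\epsilon_0$ is replaced by independent noise of the same variance, which does not change the observed law. Both DAGs are stars directed into $X_0$, with disjoint sets of $k$ parents. They are faithful and have $\kappa\le1$. \qed

\end{document}
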